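# A Short Proof of the Regret Bound for Decentralized Online Integer Programming with a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ agents who repeatedly divide $K$ indivisible units of a resource before learning what the units are worth. Karabulut, Ahmed and Nemhauser gave a decentralized randomized algorithm with expected regret at most $K\sqrt{2T\ln m}$ over $T$ iterations, provided that marginal values are non-increasing and lie in $[0,1]$. We give a short, self-contained proof for the same algorithm, with the same step size and constant. It compares integer allocations directly, without a relaxed problem, relative entropy, projections or Carathéodory's theorem. It also covers an implementation that sends $3(m-1)$ messages per iteration.

## 1 Introduction

We study a group of cooperating agents who share an indivisible resource. In each iteration they first divide the resource, and each agent then learns its own objective and spends its share. The group wants to earn almost as much as the best fixed division, without collecting the objectives in one place.

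Karabulut, Ahmed and Nemhauser [8] achieve this by maintaining fractional shares, updating them multiplicatively and rounding them at random. Their analysis constructs a continuous online problem and relates its regret to that of the integer problem. We show that this construction is unnecessary. Their theorem follows from two observations. First, if an agent is charged a suitable price per unit, then *both* roundings of its share are optimal purchases. Second, a share that starts at $K/m$ cannot grow by a factor larger than $m$.

## 2 Problem Definition

Fix integers $m\ge2$, $K\ge1$ and $T\ge1$. An *allocation* is a vector in $\mathbf Z_+^m$ whose entries sum to $K$. At iteration $t$ the agents choose an allocation $K^t$. Agent $i$ then observes item values $c_i^t\in[0,1]^{N_i}$ and earns $z_i^t(K_i^t)$, where

$$z_i^t(k)=\max\left\{(c_i^t)^{\mathsf T}x \;:\; \mathbf 1^{\mathsf T}x\le k,\ x\in\{0,1\}^{N_i}\right\}.$$

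It is optimal to take the $k$ most valuable items. After sorting the values and padding them with zeros, we therefore have

$$z_i^t(k)=c_{i1}^t+\dots+c_{ik}^t,\qquad 1\ge c_{i1}^t\ge c_{i2}^t\ge\dots\ge0. \tag{1}$$

We use only (1), so the results hold for any local problems whose marginal values are non-increasing and lie in $[0,1]$.

Karabulut et al. [8] work with the concave envelopes of the objectives (their Theorem 2). They verify their rounding through a Carathéodory decomposition (Theorem 3) and show that it attains the envelope in expectation (Theorems 4 and 5). Their main result, Theorem 6, then follows from a relative entropy and projection argument adapted from Koolen et al. [9].

Agarwal et al. [1] earlier combined multiplicative updates with unbiased rounding for objectives of the form $\min\{k,s\}$, under censored feedback. Si Salem et al. [12] give a general reduction to online convex optimization for set functions with suitable concave relaxations. Both analyses also pass through a continuous problem.

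Madow [10] introduced the rounding with one uniform offset that we use. Its running-remainder form appears in particle filtering [2], and single-offset rounding has been combined with mirror descent for caching [11]. The view of rounding as a sequence of mean-preserving splits is due to Deville and Tillé [4].

Our other tools are also classical. Theorem 1 is the optimality condition of marginal analysis [5], an integer form of the supergradient inequality. The growth estimate in Theorem 4 is the exponential weights argument [3, 6], with Hoeffding's chord bound [7].

Our contribution is the shorter route through these tools. The analyses in [1, 8, 12] define a relaxed objective, compare it with the expected rounded objective, and transfer a regret bound. We replace those three steps by one inequality that holds for every outcome of the rounding. We also note that each step of the subroutine in [8] simply normalizes the rounding error in the maximum norm, which removes the case analysis (12)–(29) of that paper.

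Section 3 defines regret and proves the inequality. Section 4 describes the algorithm and proves the main result. No outside result is needed in the proofs.

## 3 Deterministic and Randomized Algorithms

The expected regret of an algorithm $\mathcal A$ is

$$R^E_{\mathcal A}(T)=\sup\ \mathbf E\left[\sum_{t=1}^T\sum_{i=1}^m\left(z_i^t(K_i^*)-z_i^t(K_i^t)\right)\right],$$

where the supremum is over all sequences of objectives of the form (1) and all allocations $K^*$.

Randomization is necessary, as noted in [8]. With $m=2$ and $K=1$, give value 1 to the agent that a deterministic algorithm leaves out, and value 0 to the other. The algorithm earns nothing, while some fixed allocation earns at least $T/2$.

Let $\omega\in\mathbf R^m$ have positive entries that sum to $K$. A random allocation $X$ is a *randomized rounding* of $\omega$ if

$$\mathbf E[X_i]=\omega_i\quad\text{and}\quad |X_i-\omega_i|<1\qquad\text{for all } i.$$

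**Theorem 1.** *Let $z(k)=c_1+\dots+c_k$ with $c_1\ge c_2\ge\cdots$. Let $w>0$ and $c_{\lfloor w\rfloor+1}\le g\le c_{\lceil w\rceil}$. If $x$ is an integer with $|x-w|<1$, then*

$$z(k)-z(x)\le g\,(k-x)\qquad\text{for all } k\in\mathbf Z_+.$$

*Proof.* Since $\lfloor w\rfloor\le x\le\lceil w\rceil$, we have $c_j\ge g$ for $j\le x$ and $c_j\le g$ for $j>x$. Hence $z(k)-gk=\sum_{j\le k}(c_j-g)$ is largest at $k=x$. □

The price $g$ does not depend on which way $w$ is rounded. We can therefore take expectations knowing only the mean of $x$.

## 4 The Decentralized Randomized Online Algorithm

### 4.1 Framework

Figure 1 states the algorithm of [8], with step size $\eta>0$. The equal initial shares are implicit in that paper.

> Set $\omega_i^1=K/m$ for all $i$. At iteration $t$:
>
> 1. Play a randomized rounding $K^t$ of $\omega^t$.
> 2. Agent $i$ observes $z_i^t$ and picks, by a fixed rule, a price $g_i^t$ with $c^t_{i,\lfloor\omega_i^t\rfloor+1}\le g_i^t\le c^t_{i,\lceil\omega_i^t\rceil}$.
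> 3. Agent $i$ updates its share to
>
> $$\omega_i^{t+1}=K\,\frac{\omega_i^t e^{\eta g_i^t}}{\sum_j\omega_j^te^{\eta g_j^t}}. \tag{2}$$

Figure 1: The algorithm.

The shares remain positive and sum to $K$. The price $g_i^t\in[0,1]$ is the quantity written $\nabla\tilde z_i^t(\omega_i^t)$ in [8], where $\tilde z_i^t$ is the linear interpolation of $z_i^t$. When $\omega_i^t$ is an integer, Line 2 allows any value between the two one-sided slopes.

### 4.2 Rounding and Regret

Line 1 can be carried out in one pass through the agents, as in Figure 2.

> Agent 1 draws $u_0$ uniformly from $[0,1)$. For $i=1,\dots,m$, agent $i$ computes $\omega_i+u_{i-1}$ and splits it into its integer part $X_i$ and its fractional part $u_i$. It keeps $X_i$ units and, if $i<m$, sends $u_i$ to agent $i+1$.

Figure 2: Rounding by passing on the remainder.

For example, let $\omega=(0.3,0.8,0.9)$. The output is $(0,1,1)$, $(1,0,1)$ or $(1,1,0)$ according as $u_0$ lies in $[0,0.7)$, $[0.7,0.9)$ or $[0.9,1)$.

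**Theorem 2.** *The procedure in Figure 2 returns a randomized rounding of $\omega$.*

*Proof.* Each $X_i$ is a nonnegative integer, and

$$X_i-\omega_i=u_{i-1}-u_i\in(-1,1). \tag{3}$$

Summing (3) shows that the integer $\sum_iX_i-K$ equals $u_0-u_m\in(-1,1)$, so it is zero. Translation modulo 1 preserves the uniform distribution, so every $u_i$ has mean $1/2$. Taking expectations in (3) gives $\mathbf E[X_i]=\omega_i$. □

Figure 2 sends $m-1$ messages. The denominator in (2) can be accumulated and returned along the same path with $2(m-1)$ more. An iteration thus takes $3(m-1)$ messages of one number each, and the shares need not be broadcast. The count derived in Section 4.2 of [8] is $O(m^2)$.

The original subroutine [8, Figure 4] can be used instead. It starts from $y=\omega$ and repeats the following step until $y$ is integral. Let $f_i$ be the fractional part of $y_i$, and let $\delta=\sum_if_i$. Form $v$ by rounding the first $\delta$ fractional entries of $y$ up and the other fractional entries down. Let $\theta$ be the smallest of the numbers $f_i$ over entries rounded up and $1-f_i$ over entries rounded down. Replace $y$ by $v$ with probability $\theta$, and by $(y-\theta v)/(1-\theta)$ otherwise.

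**Theorem 3.** *The subroutine of [8] also returns a randomized rounding of $\omega$.*

*Proof.* Suppose that $y$ is not integral and has sum $K$. Then $\delta$ is an integer smaller than the number of fractional entries, so $v$ is well defined and has sum $K$. By definition, $1-\theta=\|y-v\|_\infty\in(0,1)$. The step therefore preserves the mean, and its two outcomes are

$$v\qquad\text{and}\qquad v+\frac{y-v}{\|y-v\|_\infty}.$$

Both have sum $K$ and leave the integer entries of $y$ unchanged. In the second, each remaining entry moves from the endpoint $v_i$ of $[\lfloor y_i\rfloor,\lceil y_i\rceil]$ toward the other endpoint by at most 1, and some entry moves by exactly 1. So every entry stays in $[\lfloor\omega_i\rfloor,\lceil\omega_i\rceil]$, and the process ends after at most $m$ mean-preserving steps. □

We can now prove the main result.

**Theorem 4** (Theorem 6 of [8]). *With $\eta=\sqrt{2(\ln m)/T}$, the algorithm in Figure 1 satisfies*

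$$R^E_{\mathcal A}(T)\le K\sqrt{2T\ln m}.$$

*Proof.* Fix the objectives and an allocation $K^*$. The shares and prices do not depend on the random draws. Center the prices by setting

$$r_i^t=g_i^t-\frac1K\sum_j\omega_j^tg_j^t,$$

so that $|r_i^t|\le1$ and $\sum_i\omega_i^tr_i^t=0$. Theorem 1 and $\mathbf E[K^t]=\omega^t$ give

$$\mathbf E\left[\sum_{t,i}\left(z_i^t(K_i^*)-z_i^t(K_i^t)\right)\right]\le\sum_{t,i}g_i^t\,(K_i^*-\omega_i^t)=\sum_iK_i^*\sum_tr_i^t. \tag{4}$$

By convexity, $e^{\eta r}\le\cosh\eta+r\sinh\eta$ for $|r|\le1$. Also $\cosh\eta\le e^{\eta^2/2}$, by comparing power series. Hence $\sum_j\omega_j^te^{\eta r_j^t}\le Ke^{\eta^2/2}$. The update (2) is unchanged when $g^t$ is replaced by $r^t$, so $\omega_i^{t+1}\ge\omega_i^t\,e^{\eta r_i^t-\eta^2/2}$. No share exceeds $K$, and therefore

$$K\ \ge\ \omega_i^{T+1}\ \ge\ \frac Km\exp\left(\eta\sum_tr_i^t-\frac{\eta^2T}2\right). \tag{5}$$

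Thus $\sum_tr_i^t\le(\ln m)/\eta+\eta T/2=\sqrt{2T\ln m}$ for every $i$. Substituting this in (4) and using $\sum_iK_i^*=K$ completes the proof. □

The framework in [8, Figure 2] formally admits any unbiased sampling rule with $\mathbf E[z_i^t(K_i^t)]=\tilde z_i^t(\omega_i^t)$. All such rules have the same expected regret, because the shares do not depend on the draws. A randomized rounding is one of them, because $\tilde z_i^t$ is affine between consecutive integers. Theorem 4 therefore covers all of these rules.

The bound also holds when the objectives at iteration $t$ depend on $K^1,\dots,K^{t-1}$ and $K^*$ is chosen in hindsight, provided that each rounding uses fresh randomness. Theorem 1 and (5) hold for every outcome, so the realized regret is at most

$$K\sqrt{2T\ln m}+\sum_{t,i}g_i^t\,(\omega_i^t-K_i^t).$$

The last sum has mean zero, since $g^t$ and $\omega^t$ are determined before $K^t$ is drawn.

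## 5 Conclusions

We have proved the regret bound of [8] with its original algorithm, step size and constant. Each hypothesis has one role. Non-increasing marginal values give Theorem 1, unbiased rounding gives (4), and the bound on the item values gives (5). The proof evaluates the objectives only at integers, and passing a single remainder from agent to agent is enough to decentralize the rounding.
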